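# Information based complexity of the minimum value of high dimensional finite order functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact function values a randomized algorithm needs to compute, within $\varepsilon$, the minimum value of a function on $[0,1]^d$ that is a sum of terms in at most $r$ variables each. All $d$ variables may be relevant. The function is assumed to lie in the unit ball of an $\alpha$-Hölder space defined through the maximum norm. We show that the complexity is bounded independently of $d$, for every $\varepsilon$, if and only if $r=1$ and $\alpha\ge1$. In that case $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ queries suffice. For small $\varepsilon$ this is optimal up to the logarithm when $d\ge\varepsilon^{-2}$, while locating a near-minimizer takes $\Omega(d)$ queries. For $r\ge2$ and sufficiently small fixed $\varepsilon$, the complexity is of order $d^r$, the cost of recovering the whole function, even if arbitrary linear functionals may be queried adaptively.

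*Keywords:* Additive models; Functional ANOVA; Global optimization; Information based complexity; Randomized algorithms

## 1. Introduction

Minimizing a general function of many variables takes exponentially many evaluations, so tractability has to come from structure. Two common kinds of structure are sparsity, where few variables matter, and low order, where few variables interact at a time. Sampling schemes that exploit sparsity, alone or together with low order, can be found in [7,8,24].

Our starting point is the discovery by Han and Yuan [11] that, with randomization, the minimum value of a sparse function can be computed at a cost that does not involve the ambient dimension. Their algorithm merges the variables into a few random groups, and it succeeds because almost all variables are irrelevant. We ask whether the phenomenon survives when every variable is relevant, and answer this for each order and each smoothness.

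Write $\alpha=\alpha_0+\alpha_1$ with $\alpha_0\ge0$ an integer and $0<\alpha_1\le1$. Let $\mathcal H^\alpha_d$ consist of the functions $f:[0,1]^d\to\mathbb R$ such that every restriction $g(t)=f(x+tv)$ to a segment in the cube, with $\|v\|_\infty=1$, satisfies

$$|g^{(i)}|\le1\quad(0\le i\le\alpha_0),\qquad |g^{(\alpha_0)}(t)-g^{(\alpha_0)}(t')|\le|t-t'|^{\alpha_1}.$$

For $\alpha\le1$ this is the Hölder ball of [11] with the added condition $|f|\le1$. For $\alpha>1$ it controls directional derivatives rather than individual partial derivatives, and $\mathcal H_d^\alpha\subset\mathcal H_d^1$. We study the classes

$$\mathcal A_{\alpha,d,r}=\Big\{f\in\mathcal H^\alpha_d:\ f(x)=\sum_{A\subset[d],\,|A|\le r}f_A(x_A)\Big\}.$$

The case $r=1$ is the additive model. The normalization applies to $f$ as a whole. For example, $d^{-1}\sum_jg_j(x_j)$ belongs to $\mathcal A_{\alpha,d,1}$ whenever all $g_j\in\mathcal H_1^\alpha$, and so does any other convex combination of these terms, with unknown weights.

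### 1.1. Information based complexity

An algorithm makes at most $n$ adaptively chosen point queries and receives exact values. In the problem OPT it must return $\min_xf(x)$ within $\varepsilon$. In the problem APP it must return a continuous function within $\varepsilon$ of $f$ in the uniform norm.

For a class $\mathcal F$, let $n_\varepsilon^{\rm det}(\mathcal F,\cdot)$ be the least $n$ for which a deterministic algorithm succeeds on all of $\mathcal F$. Let $n_\varepsilon^{\rm ran}(\mathcal F,\cdot)$ be the least $n$ for which a measurable randomized algorithm succeeds on each $f\in\mathcal F$ with probability at least $9/10$. Implied constants may depend on $\alpha$ and $r$. They depend on $\varepsilon$ only where $\varepsilon$ is said to be fixed.

For lower bounds we draw $f$ at random and fix the internal randomness of the algorithm. If $f$ depends linearly on a vector $Y$, each query has the form $y_p=\langle A_p,Y\rangle$. By Gram–Schmidt, and after replacing redundant queries, we may take the $A_p$ orthonormal. If $Y$ is standard Gaussian, the answers are then independent standard normals. Given $y_1,\dots,y_p$, the component of $Y$ orthogonal to $A_1,\dots,A_p$ is still standard Gaussian.

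### 1.2. Summary of results

For sparse functions the following is known.

**Theorem 1** ([11, Section 4]). *Fix $\alpha>0$ and $s\ge r\ge1$. Suppose a function of order $r$ has components in the unit $\alpha$-Hölder ball and depends on at most $s$ variables. Then its minimum value can be computed from $O(\varepsilon^{-r/\alpha})$ randomized queries, with a constant that depends on $s$ but not on $d$.*

Without sparsity, the scheme in [11] treats the components one at a time and uses at least $d$ queries even for additive models. Our main result says exactly when sparsity can be dropped.

**Theorem 2.** *Let $\alpha>0$ and $r\ge1$. Then*

$$\sup_d\,n_\varepsilon^{\rm ran}(\mathcal A_{\alpha,d,r},\mathrm{OPT})<\infty\quad\text{for every }\varepsilon>0$$

*if and only if $r=1$ and $\alpha\ge1$.*

It follows from three quantitative statements. Put $\varepsilon_1=1/2000$.

**Theorem 3.** *Let $\alpha\ge1$ and $0<\varepsilon\le\varepsilon_1$. For every $d$,*

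$$n_\varepsilon^{\rm ran}(\mathcal A_{\alpha,d,1},\mathrm{OPT})=O\big(\varepsilon^{-2}\log^5(1/\varepsilon)\big).$$

*If $d\ge\varepsilon^{-2}$, this complexity is also $\Omega(\varepsilon^{-2})$.*

**Theorem 4.** *For every $r\ge2$ there is $\varepsilon_r>0$ such that, for every $\alpha>0$ and every fixed $0<\varepsilon\le\varepsilon_r$,*

$$n_\varepsilon^{\rm ran}(\mathcal A_{\alpha,d,r},\mathrm{OPT})\asymp n_\varepsilon^{\rm det}(\mathcal A_{\alpha,d,r},\mathrm{APP})\asymp d^r .$$

*The lower bound holds even for algorithms that adaptively query arbitrary linear functionals of $f$.*

**Theorem 5.** *Let $0<\alpha<1$ and fix $0<\varepsilon\le\varepsilon_1$. For large $d$,*

$$\log\log d\ \lesssim\ n_\varepsilon^{\rm ran}(\mathcal A_{\alpha,d,1},\mathrm{OPT})\ \lesssim\ \log d\,(\log\log d)^3 .$$

The exponent of $d$ is therefore $0,2,3,4,\dots$ for $r=1,2,3,4,\dots$. The classes $\mathcal A_{\alpha,d,r}$ are convex and symmetric, and on such classes deterministic optimization is essentially as hard as approximation [20,25]. Theorem 3 and Proposition 1 below show that randomization separates the two problems by an unbounded factor. Theorem 4 shows that the separation in $d$ disappears as soon as variables interact.

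The closest antecedents of Theorem 3 come from data streams. For linear $f$, the problem amounts to estimating the $\ell_1$ norm of the coefficients, which Indyk's stable projections do with a dimension free number of measurements [13]. Sums of general norms can be sketched with overheads logarithmic in the dimension [1,2]. We borrow random rescaling from [2], hashing with random signs from [6], adaptive refinement from [14], and multilevel sampling from [12]. The additional work is to remove all dependence on $d$, to reach the exponent $2$, and to rescale individual nonlinear components using only values of their sum.

For $r=2$, Theorem 4 concerns the estimation of a matrix norm. Earlier lower bounds for related matrix problems treat nonadaptive sketches [17,19], few rounds of measurements [16], or matrix–vector products [22]. We know of no earlier bound proportional to the number of entries for this problem under unrestricted adaptivity. Our hard instance is a hidden non-Gaussian direction as in [9], planted in the spirit of [3], and one step of the proof is a standard low degree likelihood ratio computation [18]. The new step, Lemma 5, turns that computation into an unconditional lower bound for adaptive queries.

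Sections 2 and 3 prove Theorems 3 and 4. Section 4 proves Theorem 5 and gives applications to sparse models and to cut queries. Section 5 lists what remains open.

## 2. Nearly optimal algorithms for additive models

After one query we may subtract $f(0)$ and write $f=\sum_jf_j(x_j)$ with $f_j(0)=0$. Then $\min f=\sum_j\min f_j$. Since the coordinates can be moved independently, the moduli of continuity $\omega_j$ of the $f_j$ satisfy

$$\sum_j\omega_j(t)\le t^{\min(\alpha,1)}.\tag{1}$$

If $\alpha\ge1$, dividing by $t$ and letting $t\to0$ shows that the Lipschitz constants $\lambda_j$ of the $f_j$ obey $\sum_j\lambda_j\le1$.

### 2.1. Lower bounds

Linear functions already show that a dimension free algorithm must be randomized and cannot locate the minimum.

**Proposition 1.** *Let $\alpha>0$ and $0<\varepsilon\le\varepsilon_1$. On $\mathcal A_{\alpha,d,1}$:*

1. *Deterministic algorithms for OPT need at least $d$ queries.*
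2. *Randomized algorithms need $\Omega(d)$ queries to find $\hat x$ with $f(\hat x)\le\min f+2\varepsilon$, and hence to solve APP.*
3. *If $d\ge\varepsilon^{-2}$, randomized algorithms for OPT need $\Omega(\varepsilon^{-2})$ queries.*

**Proof.** (1) If fewer than $d$ queries are made on the zero function, some $f=\sum a_jx_j$ with $\sum|a_j|=1$ vanishes at all of them. One of $\pm f$ has minimum at most $-1/2$.

For the other parts let $f=\sigma\langle g,x\rangle/(2d)$, where $g$ is standard Gaussian and $1\le\sigma\le1.1$. This function lies in the class with probability at least $1-1/d$. Its minimum has mean $-\sigma/\sqrt{8\pi}\approx-0.199\sigma$ and standard deviation at most $d^{-1/2}$.

(2) Take $\sigma=1$ and $n\le d/25$. The observed component of $g$ has norm at most $(0.2+o(1))\sqrt d$ in probability. The unobserved component contributes $o(1)$ to $f(\hat x)$. Hence $f(\hat x)\ge-0.1-o(1)$ in probability.

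(3) By Chebyshev's inequality, an algorithm for OPT distinguishes $\sigma=1$ from $\sigma=1+200\varepsilon$ with constant advantage. The orthonormalized answers are independent $N(0,\sigma^2)$ variables, so the relative entropy between the two transcripts is $O(n\varepsilon^2)$. Pinsker's inequality finishes the proof. □

### 2.2. Randomized algorithms

The plan is to magnify the components by random factors so that a bounded number of them stand out. Each of those is then examined without learning which variable it belongs to.

We first show how to read off the large terms of a sum. Let $z_1,\dots,z_d$ be unknown vectors in a Euclidean space. A *request* returns $\sum_j\sigma_jz_j$ for a chosen $\sigma\in\{-1,0,1\}^d$. Let $\Psi$ be a known $\Lambda$-Lipschitz function that vanishes on the unit ball.

---

**Algorithm 1** Summing over the Large Terms

**Input:** $\Psi$ and $0<\eta\le1/2$. **Output:** an estimate of $\sum_j\Psi(z_j)$.

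1. Set $H=\lceil13\log_2(1/\eta)\rceil$. Give each $j$ an independent uniform string in $\{0,1\}^H$. For a node $b$ of the binary tree, let $J_b$ be the set of indices whose string begins with $b$. Keep the root.
2. At depths $1,\dots,H$, test each child $b$ of a kept node $H$ times. A test requests $\sum_{j\in J_b}\sigma_jz_j$ with fresh random signs. Keep $b$ if some test has norm at least $1$.
3. For each kept leaf $b$, with sibling $b'$, request $Z_b=\sum_{j\in J_b}z_j-\sum_{j\in J_{b'}}z_j$.
4. Return the sum of $\Psi(Z_b)$ over the kept leaves.

---

**Lemma 1.** *Let $W=\sum_j\min(1,\|z_j\|^2)$. Algorithm 1 makes $O((1+W)\log^3(1/\eta))$ requests in expectation. Its error is at most $4\Lambda W\eta$, except with probability $O(\eta(1+W)^2)$.*

**Proof.** Imagine that tests are drawn at all nodes. By Chebyshev's inequality, a test at $b$ reaches norm $1$ with probability at most $\sum_{j\in J_b}\min(1,\|z_j\|^2)$. So the expected number of kept nodes at each positive depth is at most $HW$, which gives the cost.

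Call $j$ large if $\|z_j\|>\eta^3$, and small otherwise. There are at most $W\eta^{-6}$ large indices. We exclude three events.

(a) Two large indices share their first $H-1$ bits. This has probability at most $W^2\eta^{-12}2^{-H}\le W^2\eta$.

(b) The small indices contribute a vector of norm greater than $\eta$ to some leaf test or to some $Z_b$. Each such contribution is a Rademacher sum over a node of depth $i\in\{H-1,H\}$; for $Z_b$ the signs are given by the last bits. We have $\mathbb E\|\sum\sigma_jz_j\|^4\le3(\sum\|z_j\|^2)^2$ and

$$\sum_{b\text{ of depth }i}\mathbb E\Big(\sum_{j\in J_b\text{ small}}\|z_j\|^2\Big)^2\le\eta^6W+2^{-i}W^2 .$$

Thus (b) has probability at most $3(H+1)\eta^{-4}(\eta^6W+2\eta^{13}W^2)$.

(c) Some $j$ with $\|z_j\|\ge1$ does not reach a kept leaf. Since $\max_\pm\|y\pm z_j\|\ge\|z_j\|$ for every $y$, each test on the path of $j$ succeeds with probability at least $1/2$. Thus (c) has probability at most $WH2^{-H}$.

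Outside these events, each kept leaf $b$ contains exactly one large index $j$, and

$$\|z_j\|\ge1-\eta\ge\tfrac12,\qquad\|Z_b-z_j\|\le\eta .$$

There are at most $4W$ such indices, and they include every $j$ with $\Psi(z_j)\ne0$. □

Random magnification converts a sum over all terms into a sum over large ones. Put $\psi(t)=\min\{1,(t-1)_+\}$. For a positively homogeneous, $3$-Lipschitz function $\Delta$, define $\Psi(0)=0$ and

$$\Psi(z)=\psi(\|z\|)\,\Delta(z/\|z\|)/\ln2 .\tag{2}$$

This function vanishes on the unit ball. It is $9$-Lipschitz, as one sees by replacing $z/\|z\|$ with the projection of $z$ onto that ball.

**Lemma 2.** *Suppose $\sum_j\|v_j\|\le1$, and let $\xi_j$ be independent and uniform on $(0,1)$. Then $X=\sum_j\Psi(v_j/\xi_j)$ satisfies*

$$\mathbb EX=\sum_j\Delta(v_j),\qquad \mathbb EX^2\le3\sum_{j:\,v_j\ne0}\frac{\Delta(v_j)^2}{\|v_j\|}.$$

**Proof.** For $0<a\le1$ we have $\mathbb E\psi(a/\xi_j)=a\int_1^\infty\psi(t)t^{-2}dt=a\ln2$. This gives the mean. As $\psi^2\le\psi$, it also bounds the variance by $(\ln2)^{-1}\sum_j\Delta(v_j)^2/\|v_j\|$. By Cauchy–Schwarz, the squared mean is at most $\sum_j\Delta(v_j)^2/\|v_j\|$. □

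Now let $\alpha\ge1$. We represent each component by its difference quotients, because these can be magnified by lengthening the step. Extend $f_j$ to $\mathbb R$ by constants and write $D_hf_j(t)=(f_j(t+h)-f_j(t))/h$.

At level $l\ge0$ let $k=2^l$, and equip $\mathbb R^k$ with the norm $\|v\|^2=k^{-1}\sum_iv_i^2$. Draw $t_i$ uniformly from $[(i-1)/k,i/k]$, independently, and set

$$v_j=(D_hf_j(t_i))_{i\le k},\qquad\Phi_l(v)=\min_{0\le i\le k}\frac1k\sum_{i'\le i}v_{i'} .$$

Note that $\|v_j\|\le\lambda_j$. For $l\ge1$, select one index at random from each pair $\{2i-1,2i\}$, and let $v^\circ\in\mathbb R^{k/2}$ consist of the selected entries of $v$. Put

$$\Delta(v)=\Phi_l(v)-\Phi_{l-1}(v^\circ),$$

and put $\Delta=\Phi_0$ if $l=0$. This $\Delta$ is positively homogeneous and $3$-Lipschitz. Let $X_l$ be the resulting variable $X$ of Lemma 2.

**Lemma 3.** *For every $h>0$ and $\bar l\ge0$,*

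$$\mathbb EX_l^2\le45\cdot2^{-l},\qquad\Big|\sum_{l=0}^{\bar l}\mathbb EX_l-\min f\Big|\le3\cdot2^{-\bar l/2}+h .$$

**Proof.** Let $l\ge1$. Restricting the minimum in $\Phi_l$ to even $i$ changes it by at most $\max_i|v_i|/k\le\|v\|/\sqrt k$. The partial sum of $v$ at $2i$ and that of $v^\circ$ at $i$, each with its normalization, differ by the Rademacher sum $k^{-1}\sum_{i'\le i}\pm(v_{2i'-1}-v_{2i'})$. Doob's inequality therefore gives

$$\mathbb E\Delta(v)^2\le(1+\sqrt8)^2\|v\|^2/k\le15\|v\|^2/k .$$

The last bound is trivial for $l=0$. Lemma 2 now yields the first claim.

The selected points have the same joint law as the points of level $l-1$. Hence the means telescope to $\sum_j\mathbb E\Phi_{\bar l}(v_j)$. With $k=2^{\bar l}$, the $i$th normalized partial sum of $v_j$ has mean $\int_0^{i/k}D_hf_j$, which is within $h\lambda_j$ of $f_j(i/k)$. By Doob's inequality, the largest deviation of these partial sums from their means has expectation at most $2\lambda_j/\sqrt k$. Minimizing $f_j$ over the grid costs a further $\lambda_j/k$. Summing over $j$ proves the second claim. □

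The vectors $v_j/\xi_j$ are not directly accessible. We use instead

$$z_j=\Big(\frac{f_j(t_i+h/\xi_j)-f_j(t_i)}h\Big)_{i\le k}.\tag{3}$$

A request for these costs $2k$ point queries. Indeed, its $i$th entry is $(f(x^+)-f(x^-))/h$, where $x_j^\pm=\min(1,t_i+h/\xi_j)$ if $\sigma_j=\pm1$, and $x_j^\pm=t_i$ otherwise.

The substitution is harmless because a Lipschitz function is nearly affine at most scales, a classical principle (see [10]).

**Lemma 4.** *Let $\ln(1/h)$ be uniform on $[Q,2Q]$, independently of the $t_i$ and $\xi_j$. If $Q$ is large enough in terms of $d$ and $\eta$ alone, then at every level*

$$\mathbb P\Big\{\sum_j\|z_j-v_j/\xi_j\|>\eta\Big\}\le\eta .$$

**Proof.** The map $f_j'\mapsto D_hf_j$ is the Fourier multiplier $\phi(h\,\cdot)$, where $\phi(s)=(e^{\mathrm is}-1)/(\mathrm is)$. For $c\ge1$ and $s>0$ we have $|\phi(cs)-\phi(s)|\le\min(cs,2,4/s)$. By Plancherel's theorem,

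$$\int_0^\infty\|D_{ch}f_j-D_hf_j\|_{L_2(\mathbb R)}^2\frac{dh}h\le(9+4\ln c)\|f_j'\|^2_{L_2(\mathbb R)}\le9+4\ln c .$$

Taking $c=1/\xi_j$ and averaging gives $\mathbb E\|\xi_jz_j-v_j\|^2\le13/Q$. All $\xi_j$ exceed $\eta/(2d)$ with probability at least $1-\eta/2$, so Markov's inequality completes the proof. □

---

**Algorithm 2** Minimum Value of an Additive Function

**Input:** $d$ and $\varepsilon$. **Output:** an estimate of $\min f$.

1. Let $\bar l$ be least with $3\cdot2^{-\bar l/2}\le\varepsilon/8$. With a large absolute constant $C_1$, set $n_l=\lceil C_1(\bar l+1)2^{-l}\varepsilon^{-2}\rceil$. With a sufficiently small absolute constant $c_1$, set $\eta=c_1\varepsilon^3$.
2. Draw one step $h$ as in Lemma 4, with $Q$ also so large that $e^{-Q}\le\varepsilon/8$.
3. For each $l\le\bar l$, make $n_l$ runs. In each run draw fresh $t_i$, $\xi_j$ and selections, and apply Algorithm 1 to the function (2) and the vectors (3).
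4. Average the runs at each level and return the sum of the averages.

---

**Proof of Theorem 3.** The lower bound is Proposition 1(3).

Suppose first that each run returned $X_l$ exactly. Conditionally on $h$, Lemma 3 bounds the bias of the output by $\varepsilon/4$ and its variance by $45\varepsilon^2/C_1$. The error would then be at most $\varepsilon/2$ with probability at least $0.98$.

In an actual run $\|z_j\|\le\lambda_j/\xi_j$, so $W\le\sum_j\min(1,\lambda_j^2/\xi_j^2)$. The terms of this sum are independent and have means at most $2\lambda_j$. Hence $\mathbb EW\le2$ and $\mathbb EW^2\le6$.

By Lemmas 1 and 4, a run returns $X_l$ within $O(\eta(1+W))$, except with probability $O(\eta)$. There are $O(\varepsilon^{-2}\log(1/\varepsilon))$ runs. For small $c_1$, a union bound and Markov's inequality show that the actual and ideal outputs differ by at most $\varepsilon/2$ with probability at least $0.96$.

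The expected number of point queries is

$$O\Big(\sum_{l\le\bar l}n_l2^l\log^3(1/\eta)\Big)=O\big(\varepsilon^{-2}\log^5(1/\varepsilon)\big).$$

Aborting at $50$ times this bound adds at most $0.02$ to the failure probability. □

## 3. Optimal algorithms for models with interactions

### 3.1. Deterministic algorithms

Let $\mathscr L=\{0,1/L,\dots,1\}$. A function of order $r$ has vanishing mixed differences in any $r+1$ distinct variables. By induction on the number of nonzero coordinates, its values on $\mathscr L^d$ are determined by those at grid points with at most $r$ nonzero coordinates. Piecewise multilinear interpolation on $\mathscr L^d$ has error at most $L^{-\min(\alpha,1)}$. Therefore, for $\varepsilon\le1$,

$$n_\varepsilon^{\rm ran}(\mathcal A_{\alpha,d,r},\mathrm{OPT})\le n_\varepsilon^{\rm det}(\mathcal A_{\alpha,d,r},\mathrm{APP})=O\big(d^r\varepsilon^{-r/\min(\alpha,1)}\big).\tag{4}$$

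We now show that for $r\ge2$ randomization cannot improve the order in $d$.

### 3.2. Randomized algorithms

Fix $0<\gamma\le1/r$ and put

$$m=\lfloor d/2\rfloor,\qquad N=\lfloor\gamma m\rfloor,\qquad D=N^{r-1}.$$

For $u=(u^1,\dots,u^{r-1})$ with $u^i\in[-1,1]^N$, let

$$U=U(u)=D^{-1/2}\,u^1\otimes\cdots\otimes u^{r-1}\in\mathbb R^D .$$

This is a unit vector when $u$ is a sign vector. We compare two laws for a matrix $Y\in\mathbb R^{D\times m}$.

- Under $\mathbb P_0$, the entries are independent standard normals.
- Under $\mathbb P_1$, draw a uniform sign vector $u$ and $Y_0\sim\mathbb P_0$, and set $Y=(I-UU^\top)Y_0+Uw^\top$. The entries of $w$ are independent copies of $\theta\sigma+\sqrt{1-\theta^2}\,g$, where $\sigma$ is a random sign and $g$ is an independent standard normal.

The absolute constant $0<\theta\le1/16$ is fixed in Lemma 5.

**Proposition 2.** *There is $c=c(r,\gamma)>0$ such that every test based on $n\le cDm$ adaptive linear measurements of $Y$ satisfies*

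$$|\mathbb P_1(\text{accept})-\mathbb P_0(\text{accept})|=o(1)$$

*as $d\to\infty$, uniformly over tests.*

We begin with the likelihood ratio. Let $\mathrm{He}_k$ be the monic Hermite polynomials and $h_k=\mathbb E\,\mathrm{He}_k(\sigma)$. Then

$$G(z):=\sum_kh_k\frac{z^k}{k!}=e^{-z^2/2}\cosh z,\qquad h_1=h_2=h_3=0 .$$

Given $u$, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ is a function of $w=Y^\top U$. Its Hermite expansion is

$$\ell=\sum_{k\ge0}\theta^k\ell_k,\qquad\ell_k=\sum_{k_1+\dots+k_m=k}\ \prod_{j=1}^m\frac{h_{k_j}\mathrm{He}_{k_j}(w_j)}{k_j!}.$$

Write $\|\cdot\|_2$ for the norm of $L_2(\mathbb P_0)$. Mehler's formula gives $\sum_k\mathrm{He}_k(1)^22^{-k}/k!=(4/3)^{1/2}e^{1/3}<2$. Hence, for $0\le t\le1/2$,

$$\sum_kt^k\|\ell_k\|_2^2=\Big(1+\sum_{k\ge4}\frac{h_k^2t^k}{k!}\Big)^m\le e^{16mt^4}.$$

Choosing $t=\frac12(k/m)^{1/4}$ and using $2e\theta^2\le1/2$, we get

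$$\theta^{2k}\|\ell_k\|_2^2\le2^{-k}(m/k)^{k/4},\qquad1\le k\le m.\tag{5}$$

Fix a deterministic test with orthonormal query matrices $A_1,\dots,A_n$ and answers $y_1,\dots,y_n$. Let $\mathcal F_p$ be generated by the first $p$ answers. For a fixed sign vector $u$, define

$$a_p=A_p^\top U\in\mathbb R^m,\qquad M_p=\sum_{p'\le p}y_{p'}a_{p'},\qquad S_p=\sum_{p'\le p}a_{p'}a_{p'}^\top .$$

Bessel's inequality gives $S_p\preceq I$. Under $\mathbb P_0$, the conditional law of $w$ given $\mathcal F_p$ is $N(M_p,I-S_p)$. Thus $S_p$ records how much of the hidden direction has been observed.

For $\beta>0$, let $\tau$ be the largest $p\le n$ with $\operatorname{tr}S_p^2\le\beta m$. This is a stopping time, since $\operatorname{tr}S_p^2$ is nondecreasing and $S_{p+1}$ is $\mathcal F_p$-measurable. The next lemma shows that until time $\tau$ the test sees almost nothing of the terms $\theta^k\ell_k$ with $k>\beta m$.

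**Lemma 5.** *There is an absolute constant $0<\theta\le1/16$ such that, for every test, $u$, $\beta$ and $k$,*

$$\big\|\mathbb E_0[\theta^k\ell_k\mid\mathcal F_\tau]\big\|_2\le2^{-k}e^{\beta m/2}.$$

**Proof.** Let $y_1',\dots,y_n'$ be further independent standard normals, and put

$$Z=\sum_{p\le\tau}(y_p+\mathrm iy_p')a_p\in\mathbb C^m .$$

For every $v\in\mathbb R^m$, the variables $e^{\langle v,w\rangle-|v|^2/2}$ and $e^{\sum_jv_jZ_j}$ have the same conditional expectation given $\mathcal F_\tau$, namely $\exp(\langle v,M_\tau\rangle-v^\top S_\tau v/2)$. Comparing coefficients shows that $\mathbb E_0[\ell_k\mid\mathcal F_\tau]$ is the conditional expectation of the coefficient of $\zeta^k$ in $\prod_jG(\zeta Z_j)$.

Let $q(t)=\min(t^2,t^4)$. We claim that $|G(z)|\le e^{q(|z|)}$. The bound $e^{|z|^2}$ is immediate. For $|z|\le1$, comparison with the Taylor coefficients of $e^{z^2/2}\cosh z$ gives

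$$|G(z)-1|\le(e^{1/2}\cosh1-2)|z|^4\le|z|^4 .$$

Set $R=2\theta$. Cauchy's estimate on $|\zeta|=R$, the inequality $q(Rt)\le R^2q(t)$, and Jensen's inequality yield

$$\big\|\mathbb E_0[\ell_k\mid\mathcal F_\tau]\big\|_2^2\le R^{-2k}\,\mathbb Ee^\Xi,\qquad\Xi=2R^2\sum_jq(|Z_j|).$$

It remains to prove $\mathbb Ee^\Xi\le e^{\beta m}$.

Since $S_\tau\preceq I$, we have $\Xi\le2R^2(|y|^2+|y'|^2)$. We may therefore define the probability measure $\nu$ on $\mathbb R^{2n}$ whose density with respect to the Gaussian law is proportional to $e^\Xi$. Its relative entropy $\mathcal D$ is finite, and

$$\ln\mathbb Ee^\Xi=\mathbb E_\nu\Xi-\mathcal D .$$

Talagrand's inequality [23] states that the monotone coupling of a law on $\mathbb R$ with the standard normal law has mean square distance at most twice their relative entropy. Under $\nu$, apply it successively to the conditional laws of $y_1,y_1',y_2,y_2',\dots$. This produces variables $\tilde y_p,\tilde y_p'$, each standard normal and independent of everything preceding it. By the chain rule for relative entropy,

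$$\mathbb E_\nu\big(|y-\tilde y|^2+|y'-\tilde y'|^2\big)\le2\mathcal D .$$

Let $\tilde Z=\sum_{p\le\tau}(\tilde y_p+\mathrm i\tilde y_p')a_p$, where $a_p$ and $\tau$ are still computed from $y$. Because $S_\tau\preceq I$,

$$\mathbb E_\nu|Z-\tilde Z|^2\le2\mathcal D .$$

The coefficients $a_p\mathbf 1\{p\le\tau\}$ are predictable. So under $\nu$ the real and imaginary parts of $\tilde Z_j$ are sums of conditionally Gaussian martingale differences, with total conditional variance $(S_\tau)_{jj}$.

Burkholder's inequality [5] bounds the fourth moment of a martingale by an absolute constant times the sum of two quantities: the second moment of its total conditional variance, and the sum of the fourth moments of its increments. For Gaussian increments the latter is at most three times the former. Consequently

$$\sum_j\mathbb E_\nu|\tilde Z_j|^4\le C\,\mathbb E_\nu\sum_j(S_\tau)_{jj}^2\le C\,\mathbb E_\nu\operatorname{tr}S_\tau^2\le C\beta m .$$

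Finally, $q(a+b)\le16(a^4+b^2)$ for $a,b\ge0$. Therefore

$$\ln\mathbb Ee^\Xi\le32R^2(C\beta m+2\mathcal D)-\mathcal D\le\beta m$$

when $R$ is a sufficiently small absolute constant. □

Next we show that, when $u$ is independent of $Y$, the test rarely reaches the threshold.

**Lemma 6.** *Let $n\le\beta Dm/16$. For fixed orthonormal $A_1,\dots,A_n$ and a uniform sign vector $u$,*

$$\mathbb P\{\operatorname{tr}S_n^2>\beta m\}\le\exp\big(-\sqrt\beta\,N/(32r)\big).$$

**Proof.** The quantity $T(u)=(\operatorname{tr}S_n^2)^{1/4}$ is the Schatten $4$-norm of the $m\times n$ matrix with columns $A_p^\top U$. It is thus a seminorm of $U$, and Bessel's inequality bounds it by $m^{1/4}|U|$. It follows that on $[-1,1]^{(r-1)N}$ the function $T$ is convex in each coordinate and Lipschitz with constant $\Lambda=m^{1/4}\sqrt{r/N}$.

Any such function of independent signs satisfies $\mathbb P\{T>\mathbb ET+t\}\le e^{-t^2/(8\Lambda^2)}$; see [4, Theorem 6.10]. Since $\mathbb EUU^\top=I/D$, we have $\mathbb ET^4\le\mathbb E\operatorname{tr}S_n=n/D$, so $\mathbb ET\le(\beta m)^{1/4}/2$. Take $t=(\beta m)^{1/4}/2$. □

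The exponent gained in Lemma 6 is of order $\sqrt\beta\,m$, whereas the exponent lost in Lemma 5 is of order $\beta m$. For small $\beta$ the gain dominates.

**Proof of Proposition 2.** Let $K=\lceil\beta m\rceil$ and split $\ell=\ell_{\le K}+\ell_{>K}$ by degree. Let $\chi$ be the indicator of acceptance, and let $B=\{\tau<n\}$. With $u$ uniform and $Y\sim\mathbb P_0$ independent,

$$\mathbb P_1(\text{accept})-\mathbb P_0(\text{accept})=\mathbb E[\chi(\ell_{\le K}-1)]+\mathbb E[\chi\mathbf 1_{B^c}\ell_{>K}]+\mathbb E[\chi\mathbf 1_B\ell]-\mathbb E[\chi\mathbf 1_B\ell_{\le K}].$$

We take $\beta<\gamma^2$, so that $mK\le N^2$ and $K\le m/e$ for large $d$.

*First term.* Here $\chi$ does not depend on $u$. The Hermite components belonging to two directions $U,U'$ are orthogonal if their degrees differ, and have inner product $\langle U,U'\rangle^k\|\ell_k\|_2^2$ in degree $k$. For independent directions and $k\ge2$, Khintchine's inequality gives $\mathbb E|\langle U,U'\rangle|^k\le(k/N)^{k/2}$. By (5),

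$$\|\mathbb E_u\ell_{\le K}-1\|_2^2\le\sum_{k=4}^K2^{-k}\Big(\frac{mk}{N^2}\Big)^{k/4}\le\frac{2m}{N^2}=o(1).$$

*Second term.* For fixed $u$, the variable $\chi\mathbf 1_{B^c}$ is $\mathcal F_\tau$-measurable. Lemma 5 bounds the term in absolute value by $2^{-K}e^{\beta m/2}=o(1)$.

*Third term.* Since $\ell\ge0$ and $B\in\mathcal F_\tau$, Lemma 5 gives

$$0\le\mathbb E[\chi\mathbf 1_B\ell]\le\mathbb E\big[\mathbf 1_B\,\mathbb E_0[\ell\mid\mathcal F_\tau]\big]\le2e^{\beta m/2}\,\mathbb P(B)^{1/2}.$$

*Fourth term.* By (5) and Cauchy–Schwarz, its absolute value is at most $\big(2(m/K)^{K/4}\,\mathbb P(B)\big)^{1/2}$.

Let $n\le\beta Dm/16$. Conditioning on $Y$ fixes the queries, so Lemma 6 bounds $\mathbb P(B)$. The last two terms are $o(1)$ once $\beta\ln(1/\beta)$ is sufficiently small compared with $\sqrt\beta\,\gamma/r$. Fix such a $\beta$ and take $c=\beta/16$. □

**Proof of Theorem 4.** The upper bound is (4). For the lower bound, consider the polynomial

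$$F_Y(u,z)=\frac1m\,U(u)^\top Yz,\qquad(u,z)\in[-1,1]^{(r-1)N+m}.$$

It is linear in $Y$, has order $r$, and involves at most $d$ variables. Moreover,

$$-\min F_Y=\|F_Y\|_\infty=\max_{u\text{ a sign vector}}\frac1m\|Y^\top U(u)\|_1 .$$

Let $\mu_0=\mathbb E|g|=\sqrt{2/\pi}$ and $\mu_1=\mathbb E|\theta\sigma+\sqrt{1-\theta^2}g|<1$. We check that $\mu_1>\mu_0$. The even function $t\mapsto\mathbb E|t+g|$ has second derivative $\mu_0e^{-t^2/2}\ge\mu_0(1-t^2/2)$. With $t=\theta/\sqrt{1-\theta^2}<1$, it follows that

$$\mu_1=\frac{\mathbb E|t+g|}{\sqrt{1+t^2}}\ge\mu_0\,\frac{1+t^2/2-t^4/24}{1+t^2/2-t^4/8+t^6/16}>\mu_0 .$$

Put $\kappa=(\mu_1-\mu_0)/3$ and $\gamma=\kappa^2/(2r)$. Gaussian concentration and a union bound give

$$\mathbb P_0\{\|F_Y\|_\infty>\mu_0+\kappa\}\le2^{(r-1)N}e^{-m\kappa^2/2}=o(1).$$

Under $\mathbb P_1$, the law of large numbers shows that, with probability $1-o(1)$,

$$\mu_0+2\kappa\le\frac{\|w\|_1}m\le\|F_Y\|_\infty\le2\|F_{Y_0}\|_\infty+\frac{\|w\|_1}m\le3 .$$

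Transfer $F_Y$ affinely to $[0,1]^d$. It is linear in each of its $r$ blocks of variables, so its derivatives of every order along directions with $\|v\|_\infty=1$ are bounded by $2^rr!\,\|F_Y\|_\infty$. Let $c_r=1/(3\cdot2^rr!)$. Under either law, $c_rF_Y$ then belongs to $\mathcal A_{\alpha,d,r}$ for every $\alpha$, with probability $1-o(1)$.

An algorithm for OPT with accuracy $\varepsilon_r=c_r\kappa/3$ therefore distinguishes the two laws with advantage at least $0.8-o(1)$. By Proposition 2 it needs more than $cDm\asymp d^r$ linear measurements. □

## 4. Rough functions, sparse functions and cuts

### 4.1. Additive models below Lipschitz smoothness

Algorithm 2 relies on short increments being representative of long ones. For $\alpha<1$ a small rough perturbation can mask all short increments, and this rules out every dimension free algorithm.

**Proof of Theorem 5.** *Lower bound.* Let $n\ge2$ and $K=4n$. Take disjoint groups of variables $G_1,\dots,G_K$ of sizes $d_k=\Lambda d_{k-1}^2$, where $d_0=1$ and the large integer $\Lambda$ is chosen below. Fix $\nu\in(\alpha,1)$. Let $B_j$ be fractional Brownian motions of index $\nu$ and $g_j$ standard normals, all independent. Define

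$$f^0(x)=\frac{c_0}K\sum_{k=1}^K\frac1{d_k}\sum_{j\in G_k}B_j(x_j),\qquad e^k(x)=\frac1{2d_k}\sum_{j\in G_k}g_jx_j .$$

The $\alpha$-Hölder constant of $B_j$ on $[0,1]$ is integrable. We can thus choose $c_0=c_0(\alpha,\nu)>0$ so that, with probability at least $0.95$, both the Hölder constant of $f^0$ and $\|f^0\|_\infty$ are at most $0.02$. With probability at least $0.95$, the coefficients of $e^k$ have absolute sum at most $1/2$ and $\min e^k\le-0.19$.

An algorithm for OPT therefore yields a test that accepts $f^0$ with probability at least $0.8$, and accepts each $f^0+e^k$ with probability at most $0.2$.

We claim that for any points $x^1,\dots,x^n$, all but at most $n$ values of $k$ satisfy

$$\operatorname{Var}\sum_pc_pe^k(x^p)\le\frac1n\operatorname{Var}\sum_pc_pf^0(x^p)\qquad\text{for all }c\in\mathbb R^n.\tag{6}$$

A *gap* of coordinate $j$ is an interval $I$ between consecutive elements of $\{0,x_j^1,\dots,x_j^n\}$. Let $b_{j,I}\in\{0,1\}^n$ indicate the queries whose $j$th coordinate is at least the right endpoint of $I$. With $s_j^2=\operatorname{Var}\sum_pc_pB_j(x_j^p)$, we have

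$$\sum_pc_px_j^p=\sum_I|I|\,\langle c,b_{j,I}\rangle,\qquad|\langle c,b_{j,I}\rangle|\le C|I|^{-\nu}s_j.\tag{7}$$

To see this, let $F=\sum_pc_p\mathbf 1_{[0,x_j^p]}$, which equals $\langle c,b_{j,I}\rangle$ inside $I$. Integrating $F$ gives the identity. The spectral representation of $B_j$ says that $s_j^2$ is a constant multiple of $\int|\hat F(t)|^2|t|^{1-2\nu}dt$. Pair $F$ with a smooth bump $\varphi_I$ of integral one, rescaled to $I$. Since $\int|\hat\varphi_I(t)|^2|t|^{2\nu-1}dt=C|I|^{-2\nu}$, Cauchy–Schwarz gives the inequality.

Call a gap long if $|I|\ge\rho$. Let $V_k\subset\mathbb R^n$ be spanned by the vectors of the long gaps in $G_1\cup\dots\cup G_k$, with $V_0=\{0\}$. Then $V_k=V_{k-1}$ for all but at most $n$ values of $k$. Fix such a $k$, and write $\sigma^2=\operatorname{Var}\sum_pc_pf^0(x^p)$.

For $j\in G_k$, the short gaps contribute at most $Cn\rho^{1-\nu}s_j$ to the sum in (7). The vector of a long gap is a combination of at most $n$ linearly independent long gap vectors from earlier groups. By Cramer's rule, the coefficients are at most $n!$ in absolute value. Every $j'$ in an earlier group has $s_{j'}\le Kd_{k-1}\sigma/c_0$. Hence the long gaps contribute at most $Cn\,n!\,\rho^{-1}Kd_{k-1}\sigma$. Squaring and summing over $G_k$,

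$$\operatorname{Var}\sum_pc_pe^k(x^p)\le Cn^2K^2\Big(\rho^{2-2\nu}+\frac{(n!)^2}{\rho^2\Lambda}\Big)\sigma^2 .$$

This gives (6) for suitable $\rho=n^{-O(1)}$ and $\Lambda=n^{O(n)}$.

Now fix a deterministic adaptive test. By (7), a linear combination of queries with variance zero under $f^0$ also vanishes on every $e^k$. Redundant queries may thus be replaced, and we can assume that the covariance matrix $\Sigma$ of $f^0$ at the query points is nonsingular.

The density of a transcript is the Gaussian density associated with the points queried along it. Where (6) holds, the covariance under $f^0+e^k$ lies between $\Sigma$ and $(1+1/n)\Sigma$. The likelihood ratio is then at least $(1+1/n)^{-n/2}\ge e^{-1/2}$. Averaging over $k$,

$$\frac1K\sum_k\mathbb P\{\text{accept }f^0+e^k\}\ge e^{-1/2}\Big(\mathbb P\{\text{accept }f^0\}-\frac14\Big).$$

This inequality passes to randomized tests, and it is incompatible with the probabilities $0.2$ and $0.8$ above. The construction uses at most $\Lambda^{2^K}=\exp(\exp(O(n)))$ variables, which proves the lower bound.

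*Upper bound.* We replace magnification by subsampling at all dyadic rates, as in [15]. Let

$$L=\lceil(4/\varepsilon)^{1/\alpha}\rceil,\qquad v_j=(f_j(i/L))_{1\le i\le L},\qquad\Phi(v)=\min(0,v_1,\dots,v_L).$$

Use the normalized Euclidean norm, for which $\Phi$ is $\sqrt L$-Lipschitz. By (1), both $\sum_j\|v_j\|$ and $\sum_j|\Phi(v_j)|$ are at most $1$, and $\sum_j\Phi(v_j)$ is within $\varepsilon/4$ of $\min f$.

Put $\Psi(z)=(\psi(\|z\|)-\psi(\|z\|/2))\Phi(z)$. This is Lipschitz and vanishes unless $1<\|z\|<4$. For $0\le l\le\bar l$, independently let $z_j^l=2^lv_j$ with probability $2^{-l}$, and $z_j^l=0$ otherwise. By telescoping,

$$\mathbb E\sum_{l,j}\Psi(z_j^l)=\sum_j\psi(2^{\bar l}\|v_j\|)\Phi(v_j).$$

The right side is within $2^{1-\bar l}d\sqrt L$ of $\sum_j\Phi(v_j)$, which is at most $\varepsilon/4$ for some $\bar l=O(\log d)$. The terms $\Psi(z_j^l)$ are independent, nonpositive and bounded by $4\sqrt L$ in absolute value. Their sum thus has variance at most $4\sqrt L$, and a bounded number of repetitions suffices.

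At each level $\mathbb EW\le1$ and $\mathbb EW^2\le2$, and a request costs $2L$ point queries. Apply Lemma 1 to all $O(\log d)$ sums, with $\eta$ a small multiple of $1/\log d$, and cap the cost as before. □

### 4.2. Sparse functional ANOVA models

The algorithm behind Theorem 1 repeats its hashing step about $s^s/s!$ times. When there are interactions, Theorem 4 identifies the true dependence on $s$. Let $\mathcal A_{\alpha,d,r,s}$ consist of the functions in $\mathcal A_{\alpha,d,r}$ that depend on at most $s$ variables.

**Theorem 6.** *Let $\alpha>0$ and $r\ge2$, and fix $0<\varepsilon\le\varepsilon_r$. Uniformly over $r\le s\le d$,*

$$n_\varepsilon^{\rm ran}(\mathcal A_{\alpha,d,r,s},\mathrm{OPT})\asymp s^r .$$

**Proof.** The lower bound is Theorem 4 in dimension $s$.

For the upper bound, hash the variables uniformly into $b$ groups and identify the variables within each group, as in [11]. The resulting function $\tilde f$ has order $r$ and is Hölder continuous with exponent $\min(\alpha,1)$ and constant $1$. The scheme of Section 3.1 computes its minimum within $\varepsilon/2$ from $O(b^r)$ queries.

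Let $S$ be a set of $s$ variables containing the relevant ones, and let $x^*$ minimize $f$. Let $P(k)$ be the mean value of $f$ after a uniformly random $k$-subset of the coordinates of $x^*$ in $S$ is set to zero. Then $P$ is a polynomial of degree at most $r$, bounded by $1$ on $\{0,\dots,s\}$. Interpolation at $0,\lfloor s/r\rfloor,\dots,r\lfloor s/r\rfloor$ gives $|P(k)-P(0)|\le Ck/s$.

The set of variables in $S$ that collide with another member of $S$ is uniform given its size, and its expected size is at most $s^2/b$. Setting these coordinates of $x^*$ to zero gives a value attained by $\tilde f$. Hence the nonnegative variable $\min\tilde f-\min f$ has mean at most $Cs/b$. Take $b=\lceil20Cs/\varepsilon\rceil$ and apply Markov's inequality. □

### 4.3. Matrix norms and cut queries

The case $r=2$ also applies to the norm $\|Y\|_{\infty\to1}=\max u^\top Yz$, where the maximum is over sign vectors, and to the cut query model studied in [21].

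**Corollary 1.** *There is an absolute constant $c>0$ such that estimating $\|Y\|_{\infty\to1}$ for a real $d\times d$ matrix within a factor $1+c$, with probability $9/10$, takes $\Omega(d^2)$ adaptive linear measurements. Computing the exact maximum cut value of a $d$-vertex graph with nonnegative real weights, with probability $9/10$, takes $\Omega(d^2)$ cut queries.*

**Proof.** The first claim follows from the proof of Theorem 4 after padding $Y$ with zeros.

For the second, take the same $Y$. Create two vertices $v^+,v^-$ for each row or column $v$, joined by an edge of weight $d^4$. For row $i$ and column $j$, give the edge $i^+j^\pm$ weight $d\pm Y_{ij}$. The graph has at most $2d$ vertices, and each cut value is an affine function of $Y$.

Under both laws, all weights are nonnegative with probability $1-o(1)$. A maximum cut then separates every pair $v^+,v^-$, and its value is a known constant plus $\|Y\|_{\infty\to1}$. □

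## 5. Concluding remarks

For the classes studied here, the dimension can be eliminated without sparsity precisely when the model is additive and at least Lipschitz. With interactions of order $r\ge2$, computing the single number $\min f$ to a small fixed accuracy costs the same order in $d$ as recovering $f$.

Three quantitative questions remain. The logarithmic factor in Theorem 3 may be unnecessary. The bounds in Theorem 5 do not match. The constant $\varepsilon_r$ is small, and we have not determined the joint dependence on $d$ and $\varepsilon$ in Theorem 4.

Algorithm 2 also makes essential use of exact function values, since its steps become very short as $d$ grows. It bounds the information required and is not proposed as a numerically stable method. How the complexity depends on the precision of the oracle is a natural next question.
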